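\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate]{topsep=3pt,itemsep=2pt,leftmargin=2em,label=(\alph*)}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\calS}{\mathcal S}
\newcommand{\calT}{\mathcal T}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

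\title{Optimal Symmetry Discovery from Quantum Measurements:\\
Sharp Dependence on Locality, Dictionary Size, and Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Before a symmetry can be built into a quantum model, it must be distinguished from the other candidates using finitely many copies of a state. Given $m$ bounded probes and $N$ candidate transformations, the task is to list, with failure probability $\delta$, the candidates whose mean squared probe discrepancy is zero, when all others have discrepancy at least $\gamma$. Chen proved that $O(R^2\gamma^{-1}\log(mN/\delta))$ copies suffice, with $R^2$ of order $9^k$ for weight-$k$ Pauli probes, and that $\Omega(\gamma^{-1}\log(1/\delta))$ are necessary. We find the optimal dependence on all five parameters. When the candidates act orthogonally on the probes, nonadaptive single-copy measurements have worst-case complexity
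\[
\Theta\Bigl(\gamma^{-1}\bigl(\min\{NL,\sqrt{KL},K\}+\log(1/\delta)\bigr)\Bigr),
\qquad K=\min\{m,3^k,1/\gamma\},\quad L=\log(N/\delta).
\]
The value $k=\infty$ covers arbitrary bounded probes in any dimension. Adaptivity does not change this rate once $N\ge K^3$, whereas collective measurements reduce it to $\Theta(\gamma^{-1}\log(1/\delta))$. Without the orthogonal action, the complexities are $\Theta(\min\{N,3^k\}L/\gamma)$ for nonadaptive single-copy measurements and $\Theta(L/\gamma)$ for collective ones. The main upper bound combines a dimension-free bounded snapshot with a subspace learned from the data. The matching lower bound rests on an exact simulation of single-copy measurements by Gaussian linear queries.
\end{abstract}

\section{Introduction}

An equivariant quantum model is only as reliable as the group built into it. When that group is unknown, it has to be inferred from copies of a state through a limited family of probe observables. The number of copies then decides which probes are affordable and how many candidates can be examined.

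Chen \cite{Chen} formulated this inference as dictionary recovery. Each of $N$ candidates either preserves the expectations of $m$ probes or changes them by at least $\gamma$ in mean square, and the first kind must be listed exactly. The recovery theorem \cite[Theorem~3.3]{Chen} uses $O(R^2\gamma^{-1}\log(mN/\delta))$ classical-shadow snapshots, where $R$ bounds a snapshot and is of order $3^k$ for Pauli probes of weight $k$. A one-qubit example gives the lower bound $\Omega(\gamma^{-1}\log(1/\delta))$. That work leaves the dependence on locality and dictionary size undetermined. We ask how much of the factor between the two bounds is really needed.

Our answer is sharp up to universal constants. Suppose first that the probes are \emph{covariant}, meaning that the candidates act on them by orthogonal matrices. This includes the orthonormal bases of invariant spans used in Chen's subgroup theorem. Put $K=\min\{m,3^k,1/\gamma\}$ and $L=\log(N/\delta)$. The optimal number of nonadaptive single-copy measurements is then of order
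\begin{equation}
\Phi:=\frac1\gamma\Bigl(\min\{NL,\sqrt{KL},K\}+\log\frac1\delta\Bigr).
\label{eq:rate}
\end{equation}
At fixed confidence, the factor $9^k\log(mN)$ falls to at most $3^{k/2}\sqrt L$, and the cost stops growing with the dictionary when $\log N$ reaches $K$. It also stops growing with locality when $3^k$ reaches $1/\gamma$, so the bound applies to arbitrary bounded probes in any dimension. Theorem~\ref{thm:main} gives the full statement, including adaptive and collective measurements and probes that are not covariant.

The upper bound uses two kinds of single-copy measurement. The first returns a vector of norm at most $r$ whose mean is within $1/r$ of the normalized vector of probe expectations. We show that such a measurement exists for every probe family. Block averages of its outcomes span a small subspace that captures a definite part of each nonzero discrepancy. The second measures a random probe. Its total variance is large, but its variance in any one direction is at most one, so it is efficient inside the learned subspace.

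The lower bound uses anticommuting probes and a dictionary of random reflections. On the relevant states, every single-copy measurement can be simulated exactly by one Gaussian linear query. Recovery then becomes a problem with explicit likelihood ratios, and the three terms of the minimum in \eqref{eq:rate} follow from uniform estimates on the dictionary.

\subsection*{Related work}

The problem, its discrepancy, and the qubit lower bound are due to Chen \cite{Chen}, whose estimator uses classical shadows \cite{HKP}. The state hidden subgroup problem \cite{BGW,HS} concerns symmetries of the whole state under an overlap gap. Its abelian copy complexity is $\Theta(\varepsilon^{-1}\log|G/H|)$ \cite{LCEB}. That promise is different from a gap in the expectations of restricted probes.

Dimension-free shadow tomography \cite{JHL,GPSTW}, applied to all conjugated probes, solves dictionary recovery with $O(\gamma^{-1}\log(2mN)\log(mN/\delta))$ copies measured collectively. These papers combine the pretty good measurement with a minimax argument, a strategy that goes back to Harrow and Winter \cite{HW}. We use the same strategy, together with the quadratic estimate of Mishra, Lami, and Wilde \cite{MLW}, to construct our single-copy snapshot. The collective upper bound for covariant probes follows directly from the mean-squared-error bound of Grewal et al.\ \cite[Proposition~2.2]{GPSTW} and is included for comparison. For single copies, Chen, Gong, and Zhou \cite{CGZ} study $\ell_p$ estimation below an instance-dependent precision threshold, and \cite{CCHL,CGY} derive lower bounds from the incompatibility of Pauli observables. Our rates require no precision threshold, and their middle regime lies below the cost of estimating the probes.

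Several classical ideas also enter. Learning a projection on one part of a sample and testing on another is established practice for high-dimensional means \cite{LYL}. We use median-of-means estimation \cite{LM} and random linear sketches \cite{AMS}. A rate of the form $\sqrt{KL}$ also occurs in high-confidence identity testing \cite{DGPP}. The hard instance is modeled on the vector-in-subspace problem \cite{Raz,KR}, and the simulation is in the spirit of a Bernoulli factory \cite{KO}.

\section{Setting and measurement models}
\label{sec:setting}

Let a compact group $G$ act by unitaries $U_g$ on a Hilbert space of finite dimension $d$. An \emph{instance} consists of Hermitian probes $O_1,\dots,O_m$ with $\|O_j\|_{\op}\le1$ and a dictionary $\calS\subseteq G$ of size $N$. Following \cite{Chen}, set
\begin{equation}
D(g;\rho):=\frac1m\sum_{j=1}^m\Bigl(\Tr\bigl[(O_j-U_g^\dagger O_jU_g)\rho\bigr]\Bigr)^2 ,
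\end{equation}
and call $g$ \emph{invisible} if $D(g;\rho)=0$. A state is \emph{$\gamma$-gapped} if every $g\in\calS$ is invisible or has $D(g;\rho)\ge\gamma$. A protocol \emph{recovers the dictionary} if, on $M$ copies of any $\gamma$-gapped state, it outputs the set of invisible elements of $\calS$ with probability at least $1-\delta$. It may depend on the instance, $\gamma$, and $\delta$.

A \emph{collective} protocol applies any POVM to $\rho^{\otimes M}$. An \emph{adaptive single-copy} protocol applies one POVM to each copy in turn, chosen using the earlier outcomes. A \emph{nonadaptive single-copy} protocol chooses all of these POVMs in advance, possibly with shared randomness. Classical shadows belong to the last class. Sums over outcomes stand for integrals when the outcome set is continuous.

\begin{definition}[Covariance and locality]
An instance is \emph{covariant} if for each $g\in G$ there is an orthogonal matrix $\pi_g$ with $U_g^\dagger O_jU_g=\sum_l(\pi_g)_{jl}O_l$. For an integer $k\ge1$, the \emph{covariant class of locality $k$} consists of the covariant instances whose probes are Pauli strings of weight at most $k$. The \emph{general class of locality $k$} consists of the instances, covariant or not, in which the probes and their conjugates by $\calS$ are signed Pauli strings of weight at most $k$. For $k=\infty$ the Pauli requirements are dropped in both classes.
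\end{definition}

Covariance holds for an orthogonal basis, with equal Hilbert--Schmidt norms, of an invariant span, as in \cite[Theorem~3.2]{Chen}. It also holds for any family that $G$ permutes up to signs. The general class of locality $k$ is the one in \cite[Proposition~3.4]{Chen}. Write
\begin{equation}
A_j:=O_j/\sqrt m,\qquad \mu=\mu(\rho):=(\Tr A_j\rho)_{j\le m}.
\end{equation}
Then $\sum_jA_j^2\preceq I$, and a covariant instance has $D(g;\rho)=\|(I-\pi_g)\mu\|^2$.

Throughout, $0<\gamma\le1$, $0<\delta\le1/4$, logarithms are natural, and
\[
K:=\min\{m,3^k,1/\gamma\}\ge1,\qquad L:=\log(N/\delta)>1 .
\]
Vector norms are Euclidean, and $\Pi_W$ is the orthogonal projector onto a subspace $W$. The letters $c,C$ denote positive universal constants that may change between occurrences. Subscripted constants are fixed.

\section{Copy complexity of dictionary recovery}
\label{sec:main}

The \emph{complexity} of a class in a measurement model is the least $M$ for which every instance in the class with at most $m$ probes and at most $N$ candidates admits recovery from $M$ copies. The dimension is unrestricted.

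\begin{theorem}[Optimal dictionary recovery]
\label{thm:main}
The following hold, with universal constants, for all $m,N\ge1$, $1\le k\le\infty$, $0<\gamma\le1$, and $0<\delta\le1/4$.
\begin{enumerate}
\item The nonadaptive single-copy complexity of the covariant class is
\[
\Theta(\Phi)=\Theta\!\left(\frac{\min\{NL,\sqrt{KL},K\}+\log(1/\delta)}{\gamma}\right).
\]
\item If $N\ge K^3$, its adaptive single-copy complexity is also $\Theta(\Phi)$.
\item Its collective complexity is $\Theta(\gamma^{-1}\log(1/\delta))$.
\item The general class has nonadaptive single-copy complexity $\Theta(\min\{N,3^k\}L/\gamma)$ and collective complexity $\Theta(L/\gamma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We assemble the results of Sections~\ref{sec:upper} and~\ref{sec:lower}. If $L\le K$, the minimum in $\Phi$ is $\min\{NL,\sqrt{KL}\}$, and the upper bound in (a) and (b) follows from Proposition~\ref{prop:general}(a) and Theorem~\ref{thm:upper}(b). If $L>K$, the minimum is $K$, and Theorem~\ref{thm:upper}(a) applies. The upper bounds in (c) and (d) are Theorem~\ref{thm:upper}(c) and Proposition~\ref{prop:general}.

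For the lower bounds we may assume $\delta\le1/12$, because a constant number of repetitions and a majority vote reduce error $1/4$ to $1/12$ in each model. Theorem~\ref{thm:lower} then gives (a) and (b), and Proposition~\ref{prop:easy} gives (c) and (d).
\end{proof}

As an example, take all Pauli strings of weight at most $k$ on $q$ qubits and let the dictionary contain every site permutation. At fixed confidence, the bound of \cite{Chen} is $O(9^kq\log q/\gamma)$. Theorem~\ref{thm:main} gives $O(\min\{3^k,1/\gamma\}/\gamma)$ for every system size.

For unrestricted covariant probes, the single-copy gap exponent depends on the dictionary. Fix $\delta$, take $k=\infty$ and $m\ge1/\gamma$, and let $\gamma\to0$. The complexity has order $\gamma^{-1}$ for bounded $N$, order $\gamma^{-3/2}\sqrt{\log(1/\gamma)}$ for $N=\lceil\gamma^{-3}\rceil$, and order $\gamma^{-2}$ for all $N\ge e^{1/\gamma}$. These three rates hold with or without adaptivity.

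\section{Recovery from bounded snapshots}
\label{sec:upper}

The protocols treat the probe expectations as a single Euclidean vector. We first construct bounded estimates of that vector and then use them to reduce its dimension.

\subsection{A dimension-free single-copy snapshot}

\begin{definition}[Snapshot]
An \emph{$(r,\beta)$-snapshot} is a single-copy measurement with outcome $X\in\R^m$ such that $\|X\|\le r$ always and $\|\E_\rho X-\mu(\rho)\|\le\beta$ for every state $\rho$.
\end{definition}

\begin{lemma}[Explicit snapshots]
\label{lem:explicit}
Every probe family has a $(\sqrt m,0)$-snapshot $Y$, called the coordinate snapshot, with $\E\ip vY^2\le\|v\|^2$ for all $v$. Pauli probes of weight at most $k$ have a $(3^{k/2},0)$-snapshot.
\end{lemma}

\begin{proof}
Choose $j$ uniformly, measure $O_j$ with result $o\in[-1,1]$, and set $Y=\sqrt m\,o\,e_j$. This gives the first claim.

For the second, measure every qubit in a uniformly random Pauli basis, and call the list of bases $\mathbf b$. If $O_j$ has weight $w_j$ and agrees with $\mathbf b$ on its support, let $X'_j$ be its observed sign times $3^{w_j}/\sqrt m$. Otherwise let $X'_j=0$. Then $\E X'=\mu$. The norm $r_{\mathbf b}=\|X'\|$ depends only on $\mathbf b$, and $\E r_{\mathbf b}^2=m^{-1}\sum_j3^{w_j}\le3^k$. Put $\bar r=\E r_{\mathbf b}\le3^{k/2}$. Drawing $\mathbf b$ with density $r_{\mathbf b}/\bar r$ and returning $(\bar r/r_{\mathbf b})X'$ preserves the mean and makes the norm equal to $\bar r$.
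\end{proof}

Allowing a small bias removes both $m$ and $k$. The tool is the pretty good measurement of a finite ensemble $(p_a,\rho_a)$ with average $\bar\rho$. Its effects are $\bar\rho^{-1/2}p_a\rho_a\bar\rho^{-1/2}$, completed arbitrarily on $\ker\bar\rho$. The next inequality is a form of the quadratic bound in \cite{MLW}; see also \cite[Section~2.4]{JHL}.

\begin{lemma}[Correlation of the pretty good measurement]
\label{lem:pgm}
Draw $a$ from $p$, and let $a'$ be the outcome of the pretty good measurement on $\rho_a$. The law of $(a,a')$ is symmetric. For every real function $f$ and Hermitian $H$,
\[
\E f(a)f(a')\ge2\,\E\bigl[f(a)\Tr(H\rho_a)\bigr]-\Tr(\bar\rho H^2).
\]
\end{lemma}

\begin{proof}
The joint law is $p_ap_{a'}\Tr(\rho_a\bar\rho^{-1/2}\rho_{a'}\bar\rho^{-1/2})$, which is symmetric. With $F=\sum_ap_af(a)\rho_a$,
\[
\E f(a)f(a')=\|\bar\rho^{-1/4}F\bar\rho^{-1/4}\|_{\HS}^2\ge2\Tr(FH)-\|\bar\rho^{1/4}H\bar\rho^{1/4}\|_{\HS}^2 .
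\]
The last squared norm is $\Tr(\bar\rho^{1/2}H\bar\rho^{1/2}H)$, which is at most $\Tr(\bar\rho H^2)$ by Cauchy--Schwarz.
\end{proof}

\begin{theorem}[Bounded snapshots for arbitrary probes]
\label{thm:snapshot}
For every probe family and every $r>0$, the infimum of $\beta$ over all $(r,\beta)$-snapshots is at most $1/(4r)$. In particular, an $(r,1/r)$-snapshot exists.
\end{theorem}

\begin{proof}
Associate with a finite POVM $\{E_x\}$, whose outcomes lie in the ball of radius $r$, the operators $Q_j=\sum_xx_jE_x$. The resulting tuples $(Q_j)$ form a convex set $\mathcal C$. Let $\mathcal D$ be the convex hull of the tuples $(v_j\rho)_j$, where $\rho$ is a state and $\|v\|\le1$. This set is compact, and the worst-case bias of the POVM is
\[
\max_{\rho,\,\|v\|\le1}\ip v{\mu(\rho)-\E_\rho X}=\max_{(F_j)\in\mathcal D}\sum_j\Tr\bigl[(A_j-Q_j)F_j\bigr].
\]
For a continuous biaffine function on two convex sets, one of them compact, the infimum and supremum can be exchanged \cite{Sion}. It therefore suffices to achieve the value $1/(4r)$ against each point of $\mathcal D$.

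Such a point is a finite mixture of pairs $(\rho_a,v(a))$. Apply the pretty good measurement of this ensemble and return $X=r\,v(a')$. Lemma~\ref{lem:pgm} with $f=v_j$ and $H=A_j/(2r)$, summed over $j$, gives
\[
\E\ip{v(a)}{v(a')}\ge\frac1r\,\E\ip{v(a)}{\mu(\rho_a)}-\frac1{4r^2}.
\]
Hence $\E\ip{v(a)}{\mu(\rho_a)-X}\le1/(4r)$.
\end{proof}

The bound on $\|X\|$ holds for every outcome. This matters below, because a second-moment bound would allow the whole signal to be carried by outcomes too rare to observe.

\subsection{Learned subspace and projected estimator}

A block average of snapshots can be far from its mean and still be correlated with it. The span of several block averages accumulates these correlations, and the inverse squared distance to the span measures the progress. We use the convention $1/0=\infty$.

\begin{lemma}[Subspace capture]
\label{lem:capture}
Let $\nu\in\R^m$, and let $X$ be a random vector with $\|X\|\le r$ and $\|\E X-\nu\|\le\varepsilon/2$. Let $W$ be the span of $T$ independent averages, each of $b\ge r/\varepsilon$ independent copies of $X$. With probability at least $1-e^{-cT}$,
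\begin{equation}
\frac1{\dist(\nu,W)^2}\ge\min\left\{\frac1{\varepsilon^2},\ \frac1{\|\nu\|^2}+\frac{cT}{r^2/b+\varepsilon^2}\right\}.
\end{equation}
\end{lemma}

\begin{proof}
Add the averages one at a time. Condition on the current span $W_0$, put $u=\nu-\Pi_{W_0}\nu$, and suppose that $\|u\|>\varepsilon$. Write the next average as $Z=w+\lambda u+e$, with $w\in W_0$ and $e$ orthogonal to $W_0$ and $u$. Since $\nu\in W_0+\R u$, we have $\|e\|\le\|Z-\nu\|$. If $\lambda\ne0$, the new residual $u'$ has $\|u'\|^2=\|u\|^2\|e\|^2/(\lambda^2\|u\|^2+\|e\|^2)$. Equivalently,
\begin{equation}
\frac1{\|u'\|^2}=\frac1{\|u\|^2}+\frac{\lambda^2}{\|e\|^2}.
\label{eq:potential}
\end{equation}

Let $\zeta=\ip{Z-\E Z}{u}/\|u\|$ and $s^2=\E\zeta^2$. From $\ip\nu u=\|u\|^2$ we get $\lambda\|u\|\ge\|u\|-\varepsilon/2+\zeta$. Thus $\lambda\ge1/4$ whenever $\zeta\ge-\varepsilon/4$. If $s\le\varepsilon/8$, this event has probability at least $3/4$ by Chebyshev's inequality. Suppose instead that $s>\varepsilon/8$. As $\zeta$ is an average of $b$ independent centered variables bounded by $2r$,
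\[
\E\zeta^4\le3s^4+4r^2s^2/b^2\le3s^4+4\varepsilon^2s^2\le259s^4 .
\]
H\"older's inequality gives $\E\zeta_+=\frac12\E|\zeta|\ge s^3/(2\sqrt{\E\zeta^4})$. Cauchy--Schwarz then gives $\Pr(\zeta>0)\ge(\E\zeta_+)^2/s^2\ge1/1036$. In both cases, $\Pr(\lambda\ge1/4)\ge2p_0$ with $p_0=1/2072$.

Also $\E\|Z-\nu\|^2\le r^2/b+\varepsilon^2$, so $\|e\|^2\le(r^2/b+\varepsilon^2)/p_0$ except with probability $p_0$. Call a step successful if the distance is already at most $\varepsilon$, or if the increment in \eqref{eq:potential} is at least $p_0/(16(r^2/b+\varepsilon^2))$. Every step succeeds with conditional probability at least $p_0$. By the Chernoff bound, at least $p_0T/2$ steps succeed except with probability $e^{-p_0T/8}$. The distance never increases, so the claim follows.
\end{proof}

Inside a small subspace, the standard median-of-means construction \cite{LM} requires only a directional variance bound.

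\begin{lemma}[Projected mean]
\label{lem:projected}
Let $Y$ have mean $\nu$ and satisfy $\E\ip vY^2\le\|v\|^2$ for all $v$. Let $W$ be a fixed subspace of dimension at most $T$, where $T\ge1$ is an integer, and let $0<\eta\le1$. From $24T\lceil64/\eta^2\rceil$ independent copies of $Y$ one can compute $\widehat\nu\in W$ such that $\|\widehat\nu-\Pi_W\nu\|\le\eta$ with probability at least $1-e^{-T}$.
\end{lemma}

\begin{proof}
Split the sample into $24T$ equal blocks. For a unit vector $v$, each block mean of $\ip vY$ is within $\eta/4$ of $\ip v\nu$ with probability at least $3/4$. By Hoeffding's inequality, the median has the same accuracy except with probability $e^{-3T}$. Take a union bound over a $1/2$-net of the unit sphere of $W$ of size at most $5^T$. Choose $\widehat\nu\in W$ whose inner products with the net are all within $\eta/4$ of the medians. On the good event, $\Pi_W\nu$ is one such vector, and any two such vectors differ by at most $2(\eta/2)$ in norm.
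\end{proof}

\subsection{Recovery guarantee for covariant probes}

Covariance allows the same two samples to be transformed classically for each candidate. The subspace is used only in postprocessing, so all measurements can be fixed in advance.

\begin{theorem}[Covariant upper bounds]
\label{thm:upper}
Consider a covariant instance of locality $k\le\infty$.
\begin{enumerate}
\item From $O((K+\log(1/\delta))/\gamma)$ nonadaptive single-copy measurements of any state, one obtains $\widehat\mu$ such that, with probability at least $1-\delta$,
\begin{equation}
\sup_{g\in G}\Bigl|\|(I-\pi_g)\widehat\mu\|-\sqrt{D(g;\rho)}\Bigr|\le\tfrac25\sqrt\gamma .
\label{eq:uniform}
\end{equation}
Thresholding at $\sqrt\gamma/2$ therefore recovers a dictionary of any size.
\item If $L\le K$, then $O(\sqrt{KL}/\gamma)$ nonadaptive single-copy measurements recover the dictionary.
\item Collective measurements achieve the guarantee in (a) with $O(\gamma^{-1}\log(1/\delta))$ copies.
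\end{enumerate}
\end{theorem}

\begin{proof}
Put $\varepsilon=\sqrt\gamma/8$ and $r=16\sqrt K$. An $(r,\varepsilon/2)$-snapshot $X$ is supplied by Lemma~\ref{lem:explicit} if $K=m$ or $K=3^k$, and by Theorem~\ref{thm:snapshot} if $K=1/\gamma$. For a parameter $1\le s\le K$, let $b=\lceil128s/\gamma\rceil$. Since $K\le1/\gamma$,
\[
r/\varepsilon=128\sqrt{K/\gamma}\le b,\qquad r^2/b+\varepsilon^2\le3K\gamma/s .
\]
Let $W$ be the span of $T$ averages of $b$ snapshots each. For any fixed matrix $F$ with $\|F\|_{\op}\le1$, apply Lemma~\ref{lem:capture} to $FX$ and $\nu=F\mu$. With probability at least $1-e^{-cT}$,
\begin{equation}
\frac1{\dist(\nu,FW)^2}\ge\min\left\{\frac{64}\gamma,\ \frac1{\|\nu\|^2}+\frac{cTs}{K\gamma}\right\}.
\label{eq:capture}
\end{equation}
Take coordinate snapshots $Y$ on separate copies. Conditionally on $W$, Lemma~\ref{lem:projected} applies to $FY$ and the subspace $FW$.

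\emph{Part (a).} Choose $F=I$, $s=1$, and $T=\lceil C(K+\log(1/\delta))\rceil$. For large $C$, \eqref{eq:capture} gives $\dist(\mu,W)\le\varepsilon$, and $e^{-cT}+e^{-T}\le\delta$. Lemma~\ref{lem:projected} with $\eta=\varepsilon$ then yields $\|\widehat\mu-\mu\|\le\sqrt2\,\varepsilon\le\sqrt\gamma/5$. This implies \eqref{eq:uniform} because $\|I-\pi_g\|_{\op}\le2$. Both samples have size $O(T/\gamma)$.

\emph{Part (b).} Choose $s=\sqrt{K/L}$ and $T=\lceil CL\rceil$. Take $C$ so large that $N(e^{-cT}+e^{-T})\le\delta$ and that the last term of \eqref{eq:capture} is at least $\kappa:=4Ls/(K\gamma)=4/(s\gamma)$. For each $g\in\calS$ use $F=(I-\pi_g)/2$, so that $\|\nu\|^2=D(g;\rho)/4$.

If $g$ is invisible, then $\Pi_{FW}\nu=0$. Otherwise $\|\nu\|^2\ge\gamma/4$, and \eqref{eq:capture} gives
\[
\|\Pi_{FW}\nu\|^2=\|\nu\|^2-\dist(\nu,FW)^2
\ge\min\left\{\|\nu\|^2-\frac\gamma{64},\ \frac{\kappa\|\nu\|^4}{1+\kappa\|\nu\|^2}\right\}\ge\frac\gamma{8s}.
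\]
Estimate $\Pi_{FW}\nu$ to accuracy $\eta=\frac16\sqrt{\gamma/s}$ and accept $g$ if the estimate has norm at most $\eta$. The decision is correct because $(2\eta)^2<\gamma/(8s)$. A union bound covers all candidates on the same data. Both samples have size $O(Ts/\gamma)=O(\sqrt{KL}/\gamma)$.

\emph{Part (c).} We repeat the short argument behind \cite[Proposition~2.2]{GPSTW}. Given a finite prior, apply Lemma~\ref{lem:pgm} to the states $\rho_a^{\otimes b}$, with $f(a)=\mu_j(\rho_a)$ and with $H_j$ the average of $A_j$ over the $b$ copies. Since $\sum_j\Tr(\rho^{\otimes b}H_j^2)\le\|\mu(\rho)\|^2+1/b$, summation gives
\[
\E\ip{\mu(\rho_a)}{\mu(\rho_{a'})}\ge\E\|\mu(\rho_a)\|^2-1/b .
\]
By symmetry, $\E\|\mu(\rho_a)-\mu(\rho_{a'})\|^2\le2/b$. The mean squared error of a POVM is biaffine in $(\sum_x\|x\|^2E_x,\sum_xx_jE_x)$ and $(\rho^{\otimes b},\mu_j\rho^{\otimes b},\|\mu\|^2)$. The minimax argument of Theorem~\ref{thm:snapshot} thus gives one POVM with mean squared error at most $3/b$ on every state.

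For $b=\lceil C/\gamma\rceil$, its outcome is within $\sqrt\gamma/10$ of $\mu$ with probability at least $3/4$. After $O(\log(1/\delta))$ repetitions, this holds for a strict majority of the outcomes with probability at least $1-\delta$. Choose any $\widehat\mu$ within $\sqrt\gamma/10$ of a strict majority. Then $\|\widehat\mu-\mu\|\le\sqrt\gamma/5$.
\end{proof}

The event \eqref{eq:uniform} requires no gap and covers the whole compact group. It therefore certifies a subgroup $H$ fitted to the same data. If $\Pi_H$ projects onto the vectors fixed by all $\pi_h$ with $h\in H$, then on this event
\[
\sup_{h\in H}\sqrt{D(h;\rho)}\le2\|\widehat\mu-\Pi_H\widehat\mu\|+\tfrac25\sqrt\gamma .
\]
This certificate does not depend on the length of $h$ as a word in generators.

\subsection{Recovery without covariance}

Without covariance, different candidates may involve unrelated observables. Part (b) below uses exactly the data of \cite[Theorem~3.3]{Chen}. It removes the factor $m$ inside the logarithm and replaces $R^2$ by a second moment $V\le R^2$.

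\begin{proposition}[General upper bounds]
\label{prop:general}
Any instance can be recovered from each of the following.
\begin{enumerate}
\item $O(NL/\gamma)$ nonadaptive single-copy measurements.
\item $O(VL/\gamma)$ repetitions of a single-copy measurement that gives unbiased estimates $X_j^{(g)}$ of $\Tr[(O_j-U_g^\dagger O_jU_g)\rho]$ with $m^{-1}\sum_j\E(X_j^{(g)})^2\le V$ for all $g\in\calS$. In the general class of locality $k$, one may take $V=4\cdot3^k$.
\item $O(L/\gamma)$ copies measured collectively.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Part (a).} Fix $g$, draw independent standard Gaussians $\xi_j$, and put $H=\sum_j\xi_j(A_j-U_g^\dagger A_jU_g)$. Then $\Tr H\rho$ is a centered Gaussian of variance $D(g;\rho)$, and $\E\Tr H^2\rho\le4$. Measure $H$ on $\lceil640/\gamma\rceil$ copies and let $\bar h$ be the mean. By Chebyshev's inequality, $|\bar h-\Tr H\rho|\ge\sqrt\gamma/4$ with probability at most $0.1$.

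If $D(g;\rho)\ge\gamma$, then $|\Tr H\rho|\ge\sqrt\gamma/2$ with probability above $0.6$. Hence the event $|\bar h|\ge\sqrt\gamma/4$ has probability at most $0.1$ for an invisible element and at least $0.5$ otherwise. Repeating $O(L)$ times gives a test on $O(L/\gamma)$ copies with error at most $\delta/(4N)$. Run it on fresh copies for each $g$.

\emph{Part (b).} We have $D(g;\rho)\le V$, so there is nothing to test if $V<\gamma$. Otherwise average the vector $(X_j^{(g)}/\sqrt m)_j$ over $\lceil16V/\gamma\rceil$ repetitions. Its norm differs from $\sqrt{D(g;\rho)}$ by less than $\sqrt\gamma/2$ with probability at least $3/4$. Threshold at $\sqrt\gamma/2$, take the majority over $O(L)$ blocks, and apply a union bound. The Pauli-shadow estimate of a string of weight at most $k$ has second moment at most $3^k$, which gives the stated $V$.

\emph{Part (c).} Realize each test from (a) as a two-outcome projective measurement on the same $O(L/\gamma)$ copies and its own ancilla. Gao's union bound \cite{Gao} states that if each projective measurement in a sequence, applied alone, gives a specified outcome with probability at least $1-\epsilon_i$, then the sequence gives all these outcomes with probability at least $1-4\sum_i\epsilon_i$. Here this is at least $1-\delta$.
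\end{proof}

\section{Matching lower bounds from anticommuting probes}
\label{sec:lower}

Assume $\delta\le1/12$ throughout this section. There are $3^k$ pairwise anticommuting Pauli strings of weight $k$ \cite{JKMN}. To construct them, put a qubit at each internal node of a ternary tree of depth $k$, label its outgoing edges by the three Pauli matrices, and multiply the labels along each path from the root to a leaf.

For $n$ such strings $\Gamma_1,\dots,\Gamma_n$, write $\Gamma(v)=\sum_jv_j\Gamma_j$. Since $\Gamma(v)^2=\|v\|^2I$, every state $\sigma$ satisfies
\begin{equation}
\sum_{j=1}^n(\Tr\Gamma_j\sigma)^2\le1 .
\label{eq:anti}
\end{equation}

\subsection{An information inequality and the elementary cases}

\begin{lemma}[Fano-type inequality]
\label{lem:fano}
Let $P_0,\dots,P_N$ be probability laws, and let $F_0,\dots,F_N$ be disjoint events with $P_i(F_i)\ge1-3\delta$. Then
\[
\frac1N\sum_{i=1}^N\KL(P_i\|P_0)\ge\frac18\log\frac N\delta,
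\qquad
\KL(P_0\|P_i)\ge\frac18\log\frac1\delta\quad(1\le i\le N).
\]
\end{lemma}

\begin{proof}
Draw $i$ uniformly from $\{1,\dots,N\}$. The event $F_i$ has probability at least $3/4$ for data from $P_i$, and at most $q=3\delta/N\le1/4$ for data from $P_0$. By data processing, the average divergence is at least
\[
\tfrac34\log(1/q)-\log2\ge\tfrac14\log(1/q)\ge\tfrac18\log(N/\delta).
\]
The second claim is the case $N=1$ with the two laws exchanged.
\end{proof}

\begin{proposition}[Elementary lower bounds]
\label{prop:easy}
For every locality, the following bounds are attained by instances with one probe.
\begin{enumerate}
\item The covariant class requires $\Omega(\gamma^{-1}\log(1/\delta))$ copies under collective measurements.
\item The general class requires $\Omega(L/\gamma)$ copies under collective measurements, and $\Omega(\min\{N,3^k\}L/\gamma)$ under nonadaptive single-copy measurements.
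\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) is the example of \cite{Chen}. Use the Pauli probe $\sigma_z$, the candidate $\sigma_x$, and the states $(I+\frac12\sqrt\gamma\,\sigma_z)/2$ and $I/2$. Their relative entropy is at most $\gamma/4$, so Lemma~\ref{lem:fano} gives the claim.

For (b), let $n=\min\{N,3^k\}$ and $q=\lfloor N/n\rfloor$. Place $n$ anticommuting strings on each of $q$ disjoint registers, obtaining $qn\ge N/2$ strings $\Gamma_g$. Let the probe be $\sigma_z$ on one further qubit, and let $U_g$ conjugate it to $\Gamma_g$. Every candidate is invisible on $\rho_0=I/d$. On $\rho_g=(I+\sqrt\gamma\,\Gamma_g)/d$, only $g$ is visible, with discrepancy $\gamma$. Lemma~\ref{lem:fano} shows that the average divergence of the outcome laws from that of $\rho_0$ is $\Omega(L)$.

The relative entropy of $\rho_g$ with respect to $\rho_0$ is at most $\gamma$, which proves the collective bound. For a single-copy POVM, the divergence is at most the chi-square divergence
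\[
\gamma\sum_x\frac{\Tr E_x}{d}\left(\frac{\Tr E_x\Gamma_g}{\Tr E_x}\right)^2 .
\]
By \eqref{eq:anti} on each register, its average over $g$ is at most $\gamma/n$. Conditionally on the random choices of a nonadaptive protocol, these divergences add over the copies.
\end{proof}

\subsection{Exact simulation by Gaussian linear queries}

A \emph{query protocol with budget $t$} accesses an unknown $\theta\in\R^n$ by choosing vectors $v_1,\dots,v_M$ and receiving $y_i=\ip{v_i}\theta+\xi_i$, with independent standard Gaussian $\xi_i$. The constraint $\sum_i\|v_i\|^2\le t$ holds on every run. The protocol is nonadaptive if its queries do not depend on the responses. Set
\[
\rho_\theta:=\frac{I+\sqrt{2\gamma}\,\Gamma(\theta)}d .
\]

\begin{lemma}[Gaussian simulation]
\label{lem:simulation}
There is a universal $c_0\in(0,1)$ with the following property. Suppose that a single-copy protocol on $M$ copies of $\rho_\theta$ returns a specified answer, depending on $\theta$, with error at most $\delta$ for all $\theta$ in a subset of $\{\sqrt{2\gamma}\|\theta\|\le c_0\}$. Then a query protocol with budget $CM\gamma$ does so with error at most $2\delta$. It is nonadaptive if the original protocol is.
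\end{lemma}

\begin{proof}
Fix an odd, smooth, compactly supported function $\varphi$ with $\varphi(u)=u$ on $[-1,1]$. Fourier inversion gives $\varphi(u)=\int_0^\infty\psi(\omega)\sin(\omega u)\,d\omega$ with $\psi$ rapidly decreasing. Put $Z_\psi=\int_0^\infty|\psi|\ge1$ and $c_0=e^{-1/2}/(2Z_\psi)$.

Let $\vartheta=\sqrt{2\gamma}\,\theta$. A POVM $\{E_x\}$ has outcome law $p(x)(1+\ip{w_x}\vartheta)$ on $\rho_\theta$, where $p(x)=\Tr E_x/d$ and $(w_x)_j=\Tr(E_x\Gamma_j)/\Tr E_x$. Here $\sum_xp(x)w_x=0$, and $\|w_x\|\le1$ by \eqref{eq:anti}.

Independently draw $x,x'$ from $p$ and $\omega$ from the density $|\psi|/Z_\psi$. Make the query
\[
v=\frac{\sqrt{2\gamma}\,\omega}{2c_0}(w_x-w_{x'})
\]
and let $y$ be the response. Return $x$ with probability $\frac12(1+\sgn(\psi(\omega))\sin y)$, and $x'$ otherwise. The number $s=\ip{w_x-w_{x'}}\vartheta$ satisfies $|s|\le2c_0$, so
\[
\E\bigl[\sgn(\psi(\omega))\sin y\bigm|x,x'\bigr]=\frac{e^{-1/2}}{Z_\psi}\,\varphi\Bigl(\frac s{2c_0}\Bigr)=s .
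\]
An outcome $a$ is therefore returned with probability
\[
2p(a)\sum_{x'}p(x')\frac{1+\ip{w_a-w_{x'}}\vartheta}2=p(a)(1+\ip{w_a}\vartheta).
\]
This reproduces the measurement exactly, with $\|v\|^2\le2\gamma\omega^2/c_0^2$.

Simulate all $M$ measurements in this way, drawing $\omega_1,\dots,\omega_M$ at the start. Condition these draws on $\sum_i\omega_i^2\le2M\,\E\omega^2$. This event does not involve $\theta$ and has probability at least $1/2$. Conditioning at most doubles the error and enforces the budget. If the POVMs are chosen in advance, so are the queries.
\end{proof}

A \emph{balanced reflection} is a symmetric orthogonal $n\times n$ matrix $g$ of trace zero. For a fixed query protocol, let $P_0$ be the law of the transcript, including the internal randomness, when $\theta\sim\mathcal N(0,I)$. Let $P_g$ be its law when $\theta\sim\mathcal N(0,I+g)$, a prior supported on the fixed space of $g$. Define
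\[
J=\sum_iv_iv_i^\top,\qquad z=(I+J)^{-1}\sum_iy_iv_i,\qquad B_u=uJ(I+uJ)^{-1},\qquad B=B_1,
\]
and write $\E_0$ for expectation under $P_0$.

\begin{lemma}[Likelihood ratios]
\label{lem:likelihood}
For every query protocol, $\E_0zz^\top=\E_0B$. The ratio $f_g=dP_g/dP_0$ is the function of $(J,z)$ given by
\begin{equation}
2\log f_g=z^\top g(I+Bg)^{-1}z-\log\det(I+Bg).
\label{eq:lr}
\end{equation}
For all $J\succeq0$ and $z$, we have $\|(I+Bg)^{-1}\|_{\op}\le1+\|J\|_{\op}$ and
\begin{equation}
-z^\top gJgz\le2\log f_g-\Tr[g(zz^\top-B)]\le\Tr(gJgB).
\label{eq:sandwich}
\end{equation}
If the protocol is nonadaptive, then
\begin{equation}
2\KL(P_g\|P_0)\le\E_0\int_0^1\Tr(gB_ugB_u)\,\frac{du}u .
\label{eq:nonadaptive}
\end{equation}
\end{lemma}

\begin{proof}
Put $S=\sum_iy_iv_i$. With or without adaptivity, the likelihood of a transcript relative to $\theta=0$ is $\exp(\ip S\theta-\frac12\theta^\top J\theta)$. Under $P_0$ the posterior is thus $\mathcal N(z,I-B)$. Averaging its second moment gives $\E_0zz^\top=\E_0B$.

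The mean of the likelihood under $\mathcal N(0,\Sigma)$ is $\det(I+J\Sigma)^{-1/2}\exp(\frac12S^\top\Sigma(I+J\Sigma)^{-1}S)$. For $\Sigma=I+g$ we have $I+J\Sigma=(I+J)(I+Bg)$ and
\[
\Sigma(I+J\Sigma)^{-1}-(I+J)^{-1}=(I+J)^{-1}g(I+Bg)^{-1}(I+J)^{-1}.
\]
This proves \eqref{eq:lr}.

Let $\Xi=B^{1/2}gB^{1/2}$ and $\Lambda=B^{1/2}(I+\Xi)^{-1}B^{1/2}$. Since $I+\Xi\succeq I-B=(I+J)^{-1}$, we have $0\preceq\Lambda\preceq J$. The identity $(I+Bg)^{-1}=I-\Lambda g$ gives the norm bound, as well as
\[
2\log f_g=\Tr[g(zz^\top-B)]+\Psi-z^\top g\Lambda gz,\qquad\Psi:=\Tr\Xi-\log\det(I+\Xi)\ge0 .
\]
Apply Taylor's formula to each eigenvalue of $\Xi$. Because $I+s\Xi\succeq I-sB$, and $H\mapsto\Tr(\Xi H\Xi H)$ is increasing on positive semidefinite matrices,
\begin{align*}
\Psi&=\int_0^1(1-s)\Tr\bigl[(\Xi(I+s\Xi)^{-1})^2\bigr]\,ds\\
&\le\int_0^1(1-s)\Tr\bigl[(\Xi(I-sB)^{-1})^2\bigr]\,ds=\int_0^1\Tr(gB_ugB_u)\,\frac{du}u .
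\end{align*}
The last step uses $B(I-sB)^{-1}=B_u/u$ for $u=1-s$. Since $B_u/u\preceq J$ and $B_u\preceq B$, it follows that $\Psi\le\Tr(gJgB)$, which proves \eqref{eq:sandwich}.

For a nonadaptive protocol, condition on the matrix $V$ whose columns are the queries. The responses are centered Gaussian, with covariance $I+V^\top V$ under $P_0$ and $I+V^\top V+V^\top gV$ under $P_g$. As $V(I+V^\top V)^{-1}V^\top=B$, the conditional divergence is $\Psi/2$. This proves \eqref{eq:nonadaptive}.
\end{proof}

\subsection{Random reflection dictionaries}

The protocol knows the dictionary, so the estimates on it must hold uniformly over all possible queries. Let $n$ be a multiple of four. Write $\E_g$ for the average over $g=U\operatorname{diag}(I_{n/2},-I_{n/2})U^\top$, with $U$ Haar distributed on $\mathrm{SO}(n)$.

We use the following concentration theorem \cite[Theorem~5.17]{Meckes}. If $F$ is a function of any number of independent Haar elements of $\mathrm{SO}(n)$ and is $\ell$-Lipschitz for the $\ell_2$-sum of the Hilbert--Schmidt metrics, then
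\begin{equation}
\Pr(F\ge\E F+a)\le\exp\bigl(-(n-2)a^2/(24\ell^2)\bigr)\qquad(a>0).
\label{eq:haar}
\end{equation}

\begin{lemma}[Uniform dictionary estimates]
\label{lem:dictionary}
For each $C_1\ge1$ there are $c_2>0$ and $n_0$ such that, whenever $n\ge n_0$ and $N\le e^n$, some set $\calS$ of $N$ balanced reflections has the following properties.
\begin{enumerate}
\item $\Tr(gh)\le n/2$ for distinct $g,h\in\calS$.
\item For all $0\preceq H,H'\preceq I$,
\[
\frac1N\sum_{g\in\calS}\Tr(gHgH')\le C\left(\frac{\Tr H+\Tr H'}N+\frac{\Tr H\,\Tr H'}n\right).
\]
\item Suppose $N\ge n^3$. Put $t_*=c_2\sqrt{n\log N}$, $\tau=N^{1/8}$, and
\[
\calT=\{(J,z):J\succeq0,\ \Tr J\le t_*,\ \|z\|^2\le C_1t_*\}.
\]
Then $N^{-1}\sum_{g\in\calS}\min\{f_g,\tau\}\ge\E_gf_g-0.1$ everywhere on $\calT$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $N$ reflections independently. We show that each property holds with probability tending to one as $n\to\infty$, uniformly in $N$.

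The map $U\mapsto g$ is $2$-Lipschitz, and $\E_gg=0$. For a unit vector $w$, the fourth moments of the sphere give $\E_g\ip w{gw}^2=2/(n+2)$. Given $\ip w{gw}$, the remaining component of $gw$ is rotation invariant in $w^\perp$ and has norm at most one. Hence
\begin{equation}
\E_g\ip v{gw}^2\le\frac2n\|v\|^2\|w\|^2\qquad\text{for all }v,w.
\label{eq:second}
\end{equation}

\emph{Part (a).} Given $h$, the function $\Tr(gh)$ is centered and $2\sqrt n$-Lipschitz. By \eqref{eq:haar}, it exceeds $n/2$ with probability at most $e^{-cn^2}$. There are at most $e^{2n}$ pairs. This event also makes the sampled reflections distinct.

\emph{Part (b).} For contractions $V\in\R^{n\times p}$ and $V'\in\R^{n\times q}$, let $F=(\sum_{g\in\calS}\|V^\top gV'\|_{\HS}^2)^{1/2}$. This is a $2$-Lipschitz function of the Haar matrices, and its mean is at most $\sqrt{2Npq/n}$ by \eqref{eq:second}. The two operator-norm balls have $1/4$-nets of sizes at most $9^{np}$ and $9^{nq}$. Since $F$ is the norm of a bilinear function of $(V,V')$, its supremum is at most twice its maximum on the nets.

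Apply \eqref{eq:haar} with $a=C\sqrt{p+q}$, and take a union bound over the nets and over $1\le p,q\le n$. With probability tending to one, $F^2\le C(p+q+Npq/n)$ for all choices. This is (b) for orthogonal projectors of ranks $p$ and $q$. The general case follows by writing $H=\int_0^1\mathbf 1_{\{H>s\}}\,ds$, and likewise for $H'$.

\emph{Part (c).} Constants in this part may depend on $C_1$. Note that $t_*\le c_2n$. Fix $(J,z)\in\calT$. By \eqref{eq:sandwich}, $f_g^2\le e^{F_1+F_2}$, where $F_1=\Tr[g(zz^\top-B)]$ and $F_2=\Tr(gJgB)$. The function $F_1$ is centered and $2(C_1+1)t_*$-Lipschitz, so $\E_ge^{2F_1}\le e^{Ct_*^2/n}$.

Diagonalizing $J$ and using convexity gives
\[
\E_ge^{2F_2}\le\max_{\|v\|=1}\E_g\exp(2t_*F_v^2),\qquad F_v=\|B^{1/2}gv\|.
\]
Here $F_v$ is $2$-Lipschitz, and $(\E_gF_v)^2\le2t_*/n$ by \eqref{eq:second}. Therefore $2t_*F_v^2\le8t_*^2/n+4t_*(F_v-\E_gF_v)^2$. For small $c_2$, \eqref{eq:haar} bounds the mean exponential of the last term by $2$. Cauchy--Schwarz now gives, again for small $c_2$,
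\begin{equation}
\E_gf_g^2\le2e^{Ct_*^2/n}\le2N^{1/16},\qquad
\E_gf_g-\E_g\min\{f_g,\tau\}\le\frac{\E_gf_g^2}\tau\le2N^{-1/16}.
\label{eq:truncation}
\end{equation}

By Hoeffding's inequality, the dictionary average of $\min\{f_g,\tau\}$ at this point falls more than $0.01$ below its mean with probability at most $e^{-cN/\tau^2}=e^{-cN^{3/4}}$.

It remains to make this uniform. Differentiate \eqref{eq:lr}, using $dB=(I+J)^{-1}(dJ)(I+J)^{-1}$ and $\|(I+Bg)^{-1}\|_{\op}\le1+t_*$. This shows that $\log f_g$ is $n^C$-Lipschitz on the convex set $\calT$, uniformly in $g$. Thus $\min\{f_g,\tau\}$ is $\tau n^C$-Lipschitz. The set $\calT$ has dimension at most $2n^2$ and diameter at most $n^C$. It therefore has a net of mesh $0.01/(\tau n^C)$ whose size has logarithm at most
\[
Cn^2\log N\le CN^{2/3}\log N=o(N^{3/4}).
\]
A union bound limits the downward deviation to $0.03$ on all of $\calT$. Together with \eqref{eq:truncation}, this proves (c) for large $n$.
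\end{proof}

\subsection{The single-copy lower bound}

\begin{theorem}[Covariant lower bound]
\label{thm:lower}
For all $m,k,N,\gamma$ and $\delta\le1/12$, there is a covariant instance of locality $k$, with at most $m$ probes and at most $N$ candidates, on which nonadaptive single-copy recovery requires $\Omega(\Phi)$ copies. If $N\ge K^3$, the same holds for adaptive single-copy recovery.
\end{theorem}

\begin{proof}
\emph{Parameters.} Let $n=4\lfloor c_0^2K/16\rfloor$, so that $n\le\min\{m,3^k\}$ and $4\gamma n\le c_0^2$. Let $c_1\le1$ be a small constant fixed below. Proposition~\ref{prop:easy}(a) supplies the term $\gamma^{-1}\log(1/\delta)$ of $\Phi$. It proves the whole claim if $K$ is bounded by a constant or if $\log(1/\delta)\ge c_1n/2$.

We may thus assume that $n$ is large, $n\ge cK$, and $\log(1/\delta)<c_1n/2$. If $N>e^{c_1n/2}$, replace $N$ by $\lfloor e^{c_1n/2}\rfloor$. The new value exceeds $K^3$ and gives $L\ge cK$, so the order of $\Phi$ is unchanged. We may therefore assume $L\le c_1n$, and it remains to prove
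\begin{equation}
M\gamma\ge c\min\{NL,\sqrt{nL}\}.
\label{eq:goal}
\end{equation}

\emph{Comparison of priors.} For any query protocol, let $Q=\E_gP_g$. Both $Q$ and $P_0$ arise from rotation-invariant priors. Under these priors, $x=\|\theta\|^2/n$ has a gamma distribution of mean one, with shape $a=n/4$ and $2a$ respectively. By Stirling's formula, the ratio of the two densities is at most $Ce^{a(x-1-\log x)}$. This is bounded by a universal $C_2\ge1$ on $|x-1|\le10/\sqrt a$. By Chebyshev's inequality, that range has probability at least $0.99$ under the first prior. Every transcript event $F$ therefore satisfies
\begin{equation}
Q(F)\le0.01+C_2P_0(F).
\label{eq:contiguity}
\end{equation}

\emph{The instance.} Take the probes $\Gamma_1,\dots,\Gamma_n$ and the set $\calS$ from Lemma~\ref{lem:dictionary} with $C_1=100C_2$. For $g\in\calS$, choose an orthonormal basis $u_1,\dots,u_{n/2}$ of its negative eigenspace and put $U_g=\Gamma(u_1)\cdots\Gamma(u_{n/2})$. Since $n/2$ is even, anticommutation gives $U_g^\dagger\Gamma(v)U_g=\Gamma(gv)$. The instance is covariant for the closed group generated by these unitaries, and
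\[
D(g;\rho_\theta)=\frac{2\gamma}n\|\theta-g\theta\|^2 .
\]

Under each prior, $\|\theta\|^2$ has mean $n$. For $h\in\calS$, the quantity $\|\theta-h\theta\|^2$ has mean $2n$ under $\mathcal N(0,I)$. Under $\mathcal N(0,I+g)$ with $g\in\calS\setminus\{h\}$, it has mean $2(n-\Tr gh)\ge n$. These are Gaussian quadratic forms with bounded eigenvalues. By Bernstein's inequality, except with probability $(N+1)e^{-cn}$, we have $\|\theta\|^2\le2n$ and all these squared distances are at least $n/2$. For small $c_1$, the exceptional probability is at most $\delta$.

Outside the exception, $\sqrt{2\gamma}\|\theta\|\le c_0$ and $\rho_\theta$ is a $\gamma$-gapped state. Its invisible set is $\emptyset$ under the first prior and $\{g\}$ under the prior indexed by $g$. Lemma~\ref{lem:simulation} turns a recovery protocol into a query protocol with budget $t=CM\gamma$ and output $\widehat\calS$ such that
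\begin{equation}
P_0(\widehat\calS=\emptyset)\ge1-3\delta,\qquad P_g(\widehat\calS=\{g\})\ge1-3\delta\quad(g\in\calS).
\label{eq:success}
\end{equation}

\emph{Nonadaptive protocols.} We have $0\preceq B_u\preceq I$ and $\Tr B_u\le ut$. Lemma~\ref{lem:fano}, inequality \eqref{eq:nonadaptive}, and Lemma~\ref{lem:dictionary}(b) give
\[
\frac L8\le\frac1N\sum_{g\in\calS}\KL(P_g\|P_0)\le C\int_0^1\Bigl(\frac{ut}N+\frac{u^2t^2}n\Bigr)\frac{du}u\le C\Bigl(\frac tN+\frac{t^2}n\Bigr).
\]
This proves \eqref{eq:goal}.

\emph{Adaptive protocols: confidence.} Assume now that $N\ge K^3\ge n^3$. Lemma~\ref{lem:likelihood} gives $\E_0(zz^\top-B)=0$, and hence $\E_0\|z\|^2\le t$. The left inequality in \eqref{eq:sandwich} then gives $2\KL(P_0\|P_g)\le\E_0z^\top gJgz$. Diagonalize $J$ and apply Lemma~\ref{lem:dictionary}(b) to rank-one projectors. Together with Lemma~\ref{lem:fano}, this yields
\begin{equation}
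\frac18\log\frac1\delta\le\frac1N\sum_{g\in\calS}\KL(P_0\|P_g)\le C\Bigl(\frac1N+\frac1n\Bigr)\E_0\bigl[\|z\|^2\Tr J\bigr]\le\frac{Ct^2}n .
\label{eq:confidence}
\end{equation}

\emph{Adaptive protocols: dictionary size.} Suppose that $t\le t_*$. Markov's inequality gives $P_0((J,z)\notin\calT)\le1/C_1$, so $Q((J,z)\in\calT)\ge0.98$ by \eqref{eq:contiguity}. Since $\E_gf_g=dQ/dP_0$, Lemma~\ref{lem:dictionary}(c) implies
\[
\frac1N\sum_{g\in\calS}\E_0\min\{f_g,\tau\}\ge0.88 .
\]
Each $f_g$ has mean one under $P_0$, and the events $\{\widehat\calS=\{g\}\}$ are disjoint. Consequently,
\[
\frac1N\sum_{g\in\calS}P_g(\widehat\calS=\{g\})\le\frac\tau N+\frac1N\sum_{g\in\calS}\E_0(f_g-\tau)_+\le N^{-7/8}+0.12<\frac34 .
\]
This contradicts \eqref{eq:success}. Thus $t>c_2\sqrt{n\log N}$. With \eqref{eq:confidence}, we obtain $t\ge c\sqrt{nL}$, which proves \eqref{eq:goal}.
\end{proof}

In this construction at most one candidate is a symmetry, and the probes are an orthogonal basis of an invariant span. The lower bound therefore holds under the hypotheses of the subgroup theorem of \cite{Chen}.

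\section{Conclusion}

The inverse-gap law for dictionary recovery extends to a sharp rate in the probe count, locality, dictionary size, and confidence. For covariant probes, the probe count and locality enter only through $K=\min\{m,3^k,1/\gamma\}$. At fixed confidence, the nonadaptive single-copy cost grows like $NL$ for small dictionaries, then like $\sqrt{KL}$, and finally saturates at $K$, in units of $1/\gamma$. Collective measurements remove this overhead. Without covariance, a logarithm of the dictionary size is unavoidable in every measurement model.

Three questions remain open. We have not determined the adaptive single-copy complexity for covariant dictionaries with $N<K^3$, or for the general class. The hard covariant dictionaries use generic reflections, so restricting the candidates to Clifford unitaries or site permutations may permit smaller rates. Finally, our bounds count copies and not computation. The single-copy measurements are explicit when $\min\{m,3^k\}\le1/\gamma$, but the snapshot of Theorem~\ref{thm:snapshot} comes from a minimax argument, and we do not know an efficient implementation of it.

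\end{document}
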